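# How Much Memory Does Rationally Biased Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian who repeatedly chooses between a safe and a risky option acts optimally by consulting a very large table. We ask what is lost when the table is replaced by an automaton with $m$ states. For a mean lifetime of $H$ decisions, we prove that the least Bayes regret is asymptotic to $a\log^2H+bH/m^2$, with explicit constants, however $H$ and $m$ tend to infinity. Hence memory is asymptotically costless exactly when $m\gg\sqrt H/\log H$. At or below this threshold, all asymptotically optimal automata have the same logistic choice curve, and half of the extra regret comes from undue prudence. Finally, for long lifetimes, internal noise saves a constant factor of memory if and only if the payoffs are asymmetric.

## 1 Introduction

A walker who has been bitten on a path may take the detour for the rest of her life. An animal that has been made ill by a food may never taste it again. De Lara [6] explains such behavior by optimality. His decision maker (DM) repeatedly chooses between a safe option and a risky one, whose probability of a bad outcome is unknown. The optimal DM keeps taking risks after a good outcome ("euphorism"), never returns from prudence (status quo bias), and may give up a favorable option forever.

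An explanation by optimality requires that something close to the optimum can be carried out. In [6, §4.1], the optimal strategy is stored as a planar map indexed by the numbers of good and bad outcomes. For fifty years of daily decisions, this map has about $3\times10^8$ entries, and it is left undecided whether a brain could hold it. This suggests two questions. How much memory is needed to do almost as well as the optimal DM? What happens to the biases when there is less?

Two lines of earlier work come close.

- *Unlimited memory.* Lai [10] showed that the least Bayes regret of a bandit with horizon $H$ is asymptotic to an explicit multiple of $\log^2H$. Chang and Lai [4] treated discounting.
- *Unlimited time.* Following Robbins [14], Hellman and Cover [8] found the least long-run error of an $m$-state test between two hypotheses, and treated a two-armed bandit in the same way [5]. Leighton and Rivest [11] studied the estimation of a probability with $m$ states. See [2] for a survey.

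Bandit algorithms using a constant number of machine words are given in [12], without sharp constants. Automata as a source of behavioral biases are studied in [13, 17].

In this paper, memory and time are both limited. The two lines of work each supply a lower bound, but their optimal procedures are very different. Lai's rule follows a curved boundary in the plane. The Hellman–Cover counter uses all its states for accuracy and is very slow. Our main result is that the two bounds add up and that their sum is attained: a vanishing fraction of the states is enough to recover Lai's constant. To our knowledge, this joint law is new, as are the resulting memory threshold and Theorems 4 and 5 below.

Sect. 2 sets up the model. Sect. 3 states the results, and Sect. 4 discusses their meaning and limits. The proofs are in Appendix A.

## 2 A model of repeated choice with finite memory

### 2.1 A regret minimization problem

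**Decisions and payoffs.** At each stage $t=0,1,\dots$, the DM either avoids or experiments. Avoiding yields $\mathcal U_\alpha$ and reveals nothing. Experimenting reveals an outcome, which is bad with probability $p$, independently of the past. A bad outcome yields $\mathcal U^{\mathtt B}$ and a good one yields $\mathcal U^{\mathtt G}$, where $\mathcal U^{\mathtt B}<\mathcal U_\alpha<\mathcal U^{\mathtt G}$.

We take $\mathcal U^{\mathtt G}-\mathcal U^{\mathtt B}$ as the unit of payoff. The expected advantage of experimenting is then $p_c-p$, where $p_c=\mathcal U^{\mathtt G}-\mathcal U_\alpha\in(0,1)$ is the *critical probability*. Payoffs are discounted by a factor $\rho<1$. We write
$$H=\frac1{1-\rho},\qquad \Lambda=\log H,\qquad \sigma^2=p_c(1-p_c),$$
$$\delta=p-p_c,\qquad x=\operatorname{logit}p-\operatorname{logit}p_c,$$
where $\operatorname{logit}p=\log\frac p{1-p}$.

**Prior.** The prior on $p$ has a density $f$ that is continuous at $p_c$, with $f_c=f(p_c)>0$. This covers all the beta priors of [6]. Both $p_c$ and $f$ are fixed throughout.

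**Criterion.** The *choice curve* of a possibly randomized strategy is its discounted frequency of experiments,
$$\varphi(p)=(1-\rho)\sum_{t\ge0}\rho^t\,\mathbb P_p(\text{the DM experiments at stage }t).$$
Relative to a DM who knows $p$, the strategy loses
$$r(p)=\begin{cases}H\delta\,\varphi(p)&\text{if }\delta\ge0,\\ H|\delta|\,(1-\varphi(p))&\text{if }\delta<0.\end{cases}$$
Its *regret* is $R=\int rf\,dp=R^++R^-$. The part $R^+$, from $\delta>0$, is due to *undue risk-taking*. The part $R^-$, from $\delta<0$, is due to *undue prudence*.

Minimizing $R$ is the same as maximizing the expected discounted payoff. We denote the minimum by $R^\star(H)$. It is the regret of the optimal DM of [6].

### 2.2 Automata and their choice curves

**Definition 1.** An *$m$-state automaton* consists of:

- a set of at most $m$ states, with an initial distribution;
- for each state, a probability of experimenting;
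- for each state and each observation (bad, good or nothing), a distribution of the next state.

These data may depend on $H$, $p_c$ and $f$, but not on the stage. The automaton is *deterministic* if all these probabilities are $0$ or $1$. We denote by $R^\star(H,m)$ the infimum of the regret over $m$-state automata.

An automaton may return to the risky option after avoiding it, so none of the biases is built in. Its memory limits the steepness of its choice curve. The following is a discounted form of the Hellman–Cover bound, proved in §A.1 by the method of [11].

**Proposition 2.** *For an $m$-state automaton, either $\varphi$ is identically $0$ or identically $1$ on $(0,1)$, or $\operatorname{logit}\varphi$ is an $(m-1)$-Lipschitz function of $x$.*

## 3 Conditions for ample or scarce memory

### 3.1 The price of memory

We set
$$L=\frac{f_c\sigma^2}{2}\log^2H,\qquad M=\frac{\pi^2f_c\sigma^4}{6}\,\frac H{m^2},\qquad m_*=\frac{\pi\sigma}{\sqrt3}\,\frac{\sqrt H}{\log H},$$
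so that $M/L=(m_*/m)^2$.

**Theorem 3 (Price of Memory Theorem).** *As $\min(H,m)\to\infty$,*
$$R^\star(H,m)=(1+o(1))\,(L+M).$$
*This value is attained asymptotically by automata that display euphorism and the status quo bias. They start by experimenting, switch to avoidance at most once, and do so only right after a bad outcome.*

The proof also recovers $R^\star(H)\sim L$. Therefore
$$\frac{R^\star(H,m)}{R^\star(H)}\sim1+\Big(\frac{m_*}{m}\Big)^2 .$$
In particular, automata can match the optimal DM to first order if and only if $m/m_*\to\infty$. The threshold $m_*$ does not depend on the prior.

The automaton of §A.3 has two parts. The first asks whether $p$ exceeds $p_c$ by a large margin, then by a slightly smaller margin, and so on. It uses $o(m)$ states and accounts for $L$. Cases that it leaves undecided go to a Hellman–Cover counter, which uses the remaining states and accounts for $M$.

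### 3.2 Logistic choice and undue prudence

A family of $m$-state automata is *asymptotically optimal* if $R\le(1+o(1))R^\star(H,m)$. We denote by $\psi(z)$ the value of $\varphi$ at the probability $p$ for which $x=z/m$.

**Theorem 4.** *Let $\min(H,m)\to\infty$. Every asymptotically optimal family has the following properties.*

1. *If $m=O(m_*)$, then $\psi(z)\to 1/(1+e^z)$, uniformly on compact sets.*
2. *In every regime, $R^-=\tfrac12M+o(L+M)$ and $R^+=L+\tfrac12M+o(L+M)$.*

Table 1 collects the three regimes.

| | Scarce memory, $m\ll m_*$ | Critical memory, $m\sim c\,m_*$ | Ample memory, $m\gg m_*$ |
|---|---|---|---|
| Regret | $M$ | $(1+c^{-2})L$ | $L$ |
| Share due to undue prudence | $1/2$ | $1/(2+2c^2)$ | $0$ |
| Choice curve near $p_c$ | logistic | logistic | no claim |

*Table 1: Asymptotic behavior of optimal automata.*

### 3.3 The value of noise under asymmetric payoffs

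The automata of Theorem 3 randomize. We now examine whether they need to, letting $H\to\infty$ first. Let $D(m)$ be the limit as $H\to\infty$ of the least value of $R/H$ over deterministic $m$-state automata. By Theorem 3, the corresponding value with randomization is asymptotic to $C_*/m^2$, where $C_*=\pi^2f_c\sigma^4/6$.

We measure the asymmetry of the payoffs by
$$\lambda=\Big|\log_2\frac{1-p_c}{p_c}\Big|=\Big|\log_2\frac{\mathcal U_\alpha-\mathcal U^{\mathtt B}}{\mathcal U^{\mathtt G}-\mathcal U_\alpha}\Big|.$$
Let $h$ be the binary entropy in bits. Put $s=1$ if $\lambda=0$, and otherwise
$$s=\max_{0\le a\le1}\min\{a,\,h(a)/\lambda\}.$$
For $\lambda>0$, we have $s<1$ and $s\le1/\lambda$.

**Theorem 5.** *We have*
$$\frac{C_*}{s^2}\le\liminf_{m\to\infty}m^2D(m)\le\limsup_{m\to\infty}m^2D(m)\le(1+3\lambda)^2C_*.$$

Thus randomization is asymptotically useless if and only if $p_c=1/2$. When the bad outcome is catastrophic, a deterministic DM needs more states than a noisy one, by a factor of order $\log(1/p_c)$.

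For two fixed hypotheses, randomization is known to save memory [9, 1], and the symmetric case is studied in [15]. The bound of [1] on the deterministic error exponent does not tend to zero as the two hypotheses merge. It therefore gives no information in our setting, where the relevant values of $p$ are at distance of order $1/m$ from $p_c$.

## 4 Discussion

### 4.1 Implementation

The planar map of [6] has about $H^2$ entries. Theorem 3 replaces it by slightly more than $\sqrt H/\log H$ states. For fifty years of daily decisions and $p_c=1/2$, the formula gives $m_*\approx12.5$. This number is only indicative, since our error terms decay very slowly.

Proposition 2, by contrast, holds for all $H$ and $m$. The slope of an observed choice curve, drawn on logit scales, is a lower bound on $m-1$.

### 4.2 Scope of the results

We count memory states, and not the length of the description of the transition rule. The automata have no external clock. They need not hold an estimate of $p$, so we measure bias by behavior rather than by beliefs.

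For deterministic automata, we do not determine the exact constant when $p_c\neq1/2$, nor the joint behavior in $H$ and $m$.

### 4.3 Conclusion

Euphorism and the status quo bias are compatible with asymptotic optimality for every growing memory budget. Undue prudence behaves differently. With ample memory, it accounts for a vanishing share of the regret. With scarce memory, it becomes a first-order loss, and it is then matched by an equal amount of additional undue risk-taking.

## A Technical results and proofs

We use two published results.

**Tree theorem** [7, Ch. 6, §3]. In a finite irreducible Markov chain, the stationary probability of a state is proportional to the total weight of the spanning trees directed toward it. The weight of a set of edges is the product of their transition probabilities. In a general finite chain, select one outgoing edge at each transient state without forming a cycle, with probability proportional to the weight of the selection. The probability that the selected path from a state leads to a given closed class equals the probability of absorption in that class.

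**Bretagnolle–Huber inequality** [3]. For probability measures $P,Q$ and an event $E$, we have $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.

Throughout, $\eta\in(0,1/3)$ is fixed and eventually sent to $0$. The notation $O(\eta)$ hides an absolute constant. The constants $C$, and those in the other $O(\cdot)$ terms, may depend on $\eta$, $p_c$ and $f$. We choose $\delta_0>0$ so that $|f-f_c|\le\eta f_c$ for $|\delta|\le\delta_0$.

### A.1 Proof of Proposition 2

Discard the unreachable states, which are the same for all $p\in(0,1)$. Let $P_p$ be the transition matrix of the state and $\nu_0$ its initial law.

The discounted occupation law $(1-\rho)\sum_t\rho^t\nu_0P_p^t$ is stationary for the irreducible matrix $\rho P_p+(1-\rho)\mathbf 1\nu_0$. Each entry of this matrix has the form $ap+b(1-p)$ with $a,b\ge0$.

By the tree theorem, $\varphi=A/(A+B)$, where $A$ and $B$ are homogeneous polynomials in $(p,1-p)$. They have nonnegative coefficients and a common degree at most $m-1$. If neither is the zero polynomial, then
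$$\operatorname{logit}\varphi=\log\sum_{k=0}^{m-1}A_ke^{kx}-\log\sum_{k=0}^{m-1}B_ke^{kx}$$
for some $A_k,B_k\ge0$. Each of the two logarithms has its derivative in $[0,m-1]$. ∎

### A.2 Lower bound in Theorem 3

**Environments close to $p_c$.** Let $\psi:\mathbb R\to[0,1]$ be identically $0$, identically $1$, or have a $1$-Lipschitz logit. We claim that, for $z>0$,
$$\psi(z)+1-\psi(-z)\ge\frac2{1+e^z},\tag{1}$$
with equality only if $\psi(\pm z)=1/(1+e^{\pm z})$.

In the two constant cases, the left side is $1$. Otherwise, put $S(y)=1/(1+e^{-y})$ and write $\psi(z)=S(y-z)$. Then $\psi(-z)\le S(y+z)$, and
$$S(y+z)-S(y-z)=\frac{\sinh z}{\cosh z+\cosh y}\le\tanh\frac z2 ,$$
with equality only for $y=0$. This proves the claim.

Fix $U>0$, and let $N_U^\pm$ be the regret from the environments with $0<\pm mx\le U$. On this set, $\delta\sim\sigma^2x$, $dp/dx\sim\sigma^2$ and $f\sim f_c$ as $m\to\infty$. Hence, uniformly over automata,
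$$N_U^+=(1+o(1))\frac{6M}{\pi^2}\int_0^Uz\,\psi(z)\,dz,\qquad N_U^-=(1+o(1))\frac{6M}{\pi^2}\int_0^Uz\,(1-\psi(-z))\,dz.\tag{2}$$
We also record that
$$\int_0^\infty\frac{2z}{1+e^z}\,dz=\frac{\pi^2}6.\tag{3}$$

**Environments far from $p_c$.** The next lemma is a localized form of Lai's bound [10].

**Lemma 6.** *For $H$ large enough, every strategy satisfies*
$$\int_{\delta\ge H^{\eta-1/2}}rf\,dp+\eta\int_{\delta\le-\eta H^{\eta-1/2}}rf\,dp\ge(1-O(\eta))L.$$

*Proof.* For small $d>0$, let $p^+=p_c+d$ and $p^-=p_c-\eta d$. Let $I$ be the divergence between the corresponding Bernoulli laws. Since $I\sim(1+\eta)^2d^2/(2\sigma^2)$, there is $d_1\le\delta_0$ such that
$$\frac{d^2}{2\sigma^2}\le I\le(1+\eta)^3\frac{d^2}{2\sigma^2}\qquad\text{for }d\le d_1.$$

Let $T$ be an independent time with $\mathbb P(T=t)=(1-\rho)\rho^t$. Then $\varphi(p)$ is the probability of experimenting at stage $T$. Put $y=H\varphi(p^+)$. Under $p^+$, the expected number of experiments before $T$ is at most $y$. By the chain rule, the divergence between the laws, under $p^+$ and $p^-$, of the history up to the decision at $T$ is at most $yI$.

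The Bretagnolle–Huber inequality gives $y/H+1-\varphi(p^-)\ge\frac12e^{-yI}$. Therefore
$$r(p^+)+\eta^2r(p^-)\ge d\Big[(1-\eta^3)y+\tfrac12\eta^3He^{-yI}\Big]\ge(1-\eta^3)\frac dI\log\frac{\eta^3HI}2 ,$$
where the last step minimizes over $y$.

For $H^{\eta-1/2}\le d\le d_1$ and large $H$, the right side is at least
$$(1-O(\eta))\,\frac{2\sigma^2}{d}\,\big(\log(Hd^2)-C\big).$$
Integrate over this range of $d$, using $|dp^-|=\eta\,dd$, $f\ge(1-\eta)f_c$ and
$$\int_{H^{\eta-1/2}}^{d_1}\frac{\log(Hu^2)}{u}\,du=\frac{1-4\eta^2}4\Lambda^2-O(\Lambda).$$
This gives the lemma. ∎

**Adding the two bounds.** If $m\ge H^{(1-\eta)/2}$, the environments in (2) and those in Lemma 6 are disjoint for large $H$. If $m<H^{(1-\eta)/2}$, then $L=o(M)$. In both cases, every $m$-state automaton satisfies
$$R\ge N_U^++N_U^-+(1-O(\eta))L-o(L+M),\tag{4}$$
$$R^++\eta R^-\ge N_U^++(1-O(\eta))L-o(L+M).\tag{5}$$
Insert Proposition 2 and (1)–(3) into (4), then let $U\to\infty$ and $\eta\to0$. We obtain $R^\star(H,m)\ge(1-o(1))(L+M)$. ∎

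### A.3 Upper bound in Theorem 3

Replacing $m$ by $\min(m,\lfloor\sqrt H\rfloor)$ changes $L+M$ by $O(1)$. We therefore assume $m\le\sqrt H$.

Our automaton experiments for a random number $N$ of stages. It then enters one of two absorbing states, "avoid forever" or "experiment forever". Let $e(p)$ be the probability that it enters the wrong one. Then
$$r(p)\le\max(\delta,0)\,\mathbb E_pN+H|\delta|\,e(p).\tag{6}$$

#### Elementary tests

Fix an integer $K$ with $1/(4K^2)\le\eta\sigma^2$, and put $v=(1+2\eta)\sigma^2$. Choose $d_0>0$ with $d_0\le\min\{\delta_0,(1-p_c)/2\}$ and $e^{d_0/v}\le1+\eta$.

For $q\in[p_c,p_c+d_0]$ and $a,b\ge1$, the test $\mathcal T(q;a,b)$ runs a walk $X$ started at $0$. After each experiment, it adds to $X$ the unbiased random rounding $\xi$ of $\mathbf 1_{\text{bad}}-q$ to the two nearest points of $K^{-1}\mathbb Z$. It exits *up* when $X\ge a$ and *down* when $X\le-b$.

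The test uses at most $K(a+b)+1$ states. We have $|\xi|\le1$, with $\xi\ge0$ after a bad outcome and $\xi\le0$ after a good one.

**Lemma 7.** *Let $\mu=p-q$, and let $\tau$ be the duration of $\mathcal T(q;a,b)$.*

1. *$\mathbb E\tau\le C(a+b)^2$. If $\mu>0$, then also $\mathbb E\tau\le(a+1)/\mu$.*
2. *If $\mu>0$, then $\mathbb P(\mathrm{down})\le e^{-4\mu b}$. If $\mu<0$, then $\mathbb P(\mathrm{up})\le e^{-4|\mu|a}$.*
3. *If $q=p_c+d/2$ with $0<d\le d_0$, and $p\le p_c$, then $\mathbb P(\mathrm{up})\le e^{-da/v}$.*

*Proof.* 1. If $\mu\ge0$, then before exit $(X+b+1)^2$ increases in conditional mean by at least $\mathbb E\xi^2\ge\min(q,1-q)^2$ per step. It never exceeds $(a+b+2)^2$, which gives the first bound. If $\mu\le0$, use $(a+1-X)^2$. The second bound is Wald's identity.

2. Apply Hoeffding's lemma to the outcome and to the rounding. This gives $\mathbb Ee^{\theta\xi}\le e^{\theta\mu+\theta^2/4}$. Hence $e^{-4\mu X}$ is a supermartingale, and optional stopping gives both bounds.

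3. Let $\theta=d/v$. On $[0,\theta]$, the cumulant generating function of a Bernoulli$(p_c)$ variable has second derivative at most $\sigma^2e^\theta$. So, at $p=p_c$,
$$\log\mathbb Ee^{\theta\xi}\le-\frac{\theta d}2+\frac{\theta^2}2\Big(\sigma^2e^\theta+\frac1{4K^2}\Big)\le0.$$
The left side is nondecreasing in $p$. Thus $e^{\theta X}$ is a supermartingale for every $p\le p_c$. ∎

#### The rounds

Put $d_*=\Lambda^{3/2}/m$ and $d_j=d_0(1+\eta)^{-j}$. Let $J$ be the last index with $d_J\ge d_*$. If $d_0<d_*$, there are no rounds. For $0\le j\le J$, set
$$\Lambda_j=\log(Hd_j^2),\qquad a_j=\frac{v\Lambda_j}{d_j},\qquad b_j=\frac{\Lambda^{1/4}}{d_j}.$$
Since $m\le\sqrt H$, for large $H$ we have $1\le\Lambda_j\le\Lambda$ and $J=O(\Lambda)$.

Round $j$ proceeds as follows.

- Run the *screening* test $\mathcal T(p_c+d_j;\,b_j,b_j)$.
- If it exits up, run the *confirmation* test $\mathcal T(p_c+d_j/2;\,a_j,b_j)$.
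- If the confirmation exits up, avoid forever.
- If either test exits down, go to round $j+1$.

A short pilot test followed by a tuned test is a classical device in sequential analysis [16]. In total, the rounds use at most $C\sum_j\Lambda/d_j\le C\Lambda/d_*=o(m)$ states.

#### The final counter

After round $J$, or at once if there are no rounds, the automaton enters a counter of the type introduced in [8]. It has levels $1,\dots,n$, where $n\sim m$ is odd and chosen so that there are at most $m$ states in all. It starts at level $(n+1)/2$.

After a bad outcome, it moves up with probability $1-p_c$. After a good outcome, it moves down with probability $p_c$. Otherwise it stays. Two moves have their probabilities multiplied by $\gamma=\eta/n$:

- the upward move from level $n$, which leads to "avoid forever";
- the downward move from level $1$, which leads to "experiment forever".

In the whole automaton, "avoid forever" can be entered only right after a bad outcome. This gives the behavior stated in Theorem 3.

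The ordinary up and down probabilities are $(1-p_c)p$ and $p_c(1-p)$. Their ratio is $e^x$ and their difference is $\delta$.

Let $g(i)$ be the probability of ending in avoidance from level $i$, with $g(0)=0$ and $g(n+1)=1$. The one-step equations show that the increments $g(i+1)-g(i)$, for $0\le i\le n$, are proportional to
$$1,\quad\gamma e^{-x},\quad\gamma e^{-2x},\quad\dots,\quad\gamma e^{-(n-1)x},\quad e^{-nx}.\tag{7}$$
Summing the increments on the wrong side of the starting level, we find that the counter errs with probability at most
$$e_n(x)=\frac1{1+e^{n|x|}}+\eta\,e^{-n|x|/2}.$$

Now place the two absorbing states at positions $n+1/\gamma$ and $1-1/\gamma$. Every step then has conditional mean $\delta$. By optional stopping, for $\delta>0$,
$$\delta\times(\text{expected duration of the counter})\le n+n/\eta\le Cm.\tag{8}$$

#### Cost of errors

Substitute $z=nx$ for $|\delta|\le\delta_0$, and use dominated convergence and (3). For $|\delta|>\delta_0$, the error $e_n$ is exponentially small in $n$. We obtain
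$$H\int|\delta|\,e_n(x)f\,dp\le(1+O(\eta)+o(1))M.\tag{9}$$

The rounds can err only when $\delta<0$. Put $w_j=d_j/(4v)$. By parts 2 and 3 of Lemma 7, confirmation $j$ then exits up with probability at most
$$\exp\big(-\Lambda_j\max\{1,|\delta|/w_j\}\big)\le\frac{e^{1-|\delta|/w_j}}{Hd_j^2}.$$
After multiplication by $H|\delta|$ and integration against $f$, this is at most $C$. All errors in the rounds therefore cost $O(J)=O(\Lambda)$.

#### Cost of time

It remains to bound $\int_{\delta>0}\delta\,\mathbb E_pN\,f\,dp$. If there are no rounds, then $m=O(\Lambda^{3/2})$, and (8) bounds this integral by $O(\Lambda^{3/2})$.

Otherwise, fix $\delta>0$ and put $\kappa=e^{-2\eta\Lambda^{1/4}}$. Call round $j$ *coarse* if $d_j\ge(1+\eta)\delta$, and *fine* otherwise.

*Coarse rounds.* The screening has drift at most $-\eta d_j/2$, so it exits up with probability at most $\kappa$. By Lemma 7, the expected length of the round is at most
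$$Cb_j^2+C\kappa(a_j+b_j)^2\le C\Lambda^{1/2}/d_j^2 .$$
Summing over the coarse rounds and multiplying by $\delta$ gives at most $C\Lambda^{1/2}/\max(\delta,d_*)$. Its integral against $f$ is $O(\Lambda^{3/2})$.

*Passing through fine rounds.* Fine rounds exist only if $\delta>d_*/(1+\eta)$. Let $k$ be the first one. If $k\ge1$, then $\delta\le d_k<(1+\eta)\delta$. In all cases, $d_k\ge d_0\delta$.

For $j\ge k$, the confirmation has drift
$$\delta-d_j/2\ge(1-\eta)\delta/2\ge d_j/4.\tag{10}$$
It therefore exits down with probability at most $\kappa$. For $j\ge k+2$, the screening has drift at least $\eta d_j$, so it also exits down with probability at most $\kappa$. Counting the final counter as round $J+1$, we get
$$\mathbb P(\text{round }j\text{ is reached})\le(2\kappa)^{\max(j-k-2,\,0)}\qquad\text{for }k\le j\le J+1.\tag{11}$$

*Screenings in fine rounds.* By (11) and Lemma 7, their total expected length is at most $C\Lambda^{1/2}/d_k^2\le C\Lambda^{1/2}/\delta^2$. Their contribution to the integral is again $O(\Lambda^{3/2})$.

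*Confirmations in fine rounds.* Let $q_j$ be the probability that confirmation $j$ is run. Each such confirmation ends the testing with probability at least $1-\kappa$. Hence $\sum_{j\ge k}q_j\le1/(1-\kappa)$.

We also have $a_j\le(1+\eta)^{j-k}a_k$. Use the bound on $\sum q_j$ for $j\le k+2$, and (11) for $j\ge k+3$. For large $H$, this gives
$$\sum_{j\ge k}q_j(a_j+1)\le(1+\eta)^3(a_k+1).$$
By (10) and Wald's bound, $\delta$ times the expected time spent in these confirmations is at most $2(1+O(\eta))(a_k+1)$.

If $k=0$, then $a_k=O(\Lambda)$. If $k\ge1$, then $H^{-1/2}\le\delta\le d_0$ and $a_k\le v(\log(H\delta^2)+1)/\delta$. The contribution to the integral is therefore at most
$$2(1+O(\eta))f_c\sigma^2\int_{H^{-1/2}}^1\frac{\log(H\delta^2)+1}{\delta}\,d\delta+O(\Lambda)=(1+O(\eta))L+O(\Lambda).$$

*The final counter.* For large $H$, we have $2\kappa\le(1+\eta)^{-2}$. If a fine round exists, (11) shows that the counter is reached with probability at most
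$$(1+\eta)^2(d_J/d_k)^2\le C(d_*/\delta)^2.$$
If none exists, then $\delta<d_*$ and the same final bound is trivial. By (8), the contribution to the integral is at most
$$Cm\int_{\delta>0}\min\{1,(d_*/\delta)^2\}f\,dp\le Cmd_*=O(\Lambda^{3/2}).$$

#### Conclusion

Adding these estimates in (6) gives
$$R\le(1+O(\eta)+o(1))(L+M)+O(\Lambda^{3/2}).$$
Since $\Lambda^{3/2}=o(L)$ and $\eta$ is arbitrary, Theorem 3 follows. Taking $m=\lfloor\sqrt H\rfloor$ and using Lemma 6 also gives $R^\star(H)\sim L$. ∎

### A.4 Proof of Theorem 4

1. Here $L=O(M)$. By Theorem 3 and (4), with $\eta$ arbitrary, we have $N_U^++N_U^-\le(1+o(1))M$ for every $U$.

By Proposition 2, the functions $\psi$ are uniformly Lipschitz. Let $\psi_\infty$ be a locally uniform limit along a subsequence. It is identically $0$, identically $1$, or has a $1$-Lipschitz logit. By (2),
$$\int_0^\infty z\,\big[\psi_\infty(z)+1-\psi_\infty(-z)\big]\,dz\le\frac{\pi^2}6.$$
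By (3) and continuity, equality holds in (1) for every $z>0$. Hence $\psi_\infty(z)=1/(1+e^z)$. Since this is the only possible limit, the whole family converges.

2. By passing to subsequences, we may assume either $M=o(L)$ or $L=O(M)$.

In the first case, (5) gives $R^+\ge(1-o(1))L$. In the second case, part 1, (2) and (5) give
$$R^-\ge\tfrac12M-o(M),\qquad R^+\ge L+\tfrac12M-o(L+M).$$
In both cases, the equality $R^++R^-=(1+o(1))(L+M)$ supplies the matching upper bounds. ∎

### A.5 Proof of Theorem 5

There are finitely many deterministic $m$-state automata. For each of them, $\varphi$ converges as $H\to\infty$ to the long-run frequency of experiments, which we again denote by $\varphi$. So $D(m)$ exists and is the least long-run regret per stage.

We assume $p_c\le1/2$. The other case follows by exchanging the two outcomes and, in the construction below, the two absorbing states.

#### Lower bound

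For $\lambda=0$, the bound follows from Proposition 2 and (1)–(3). Suppose that $\lambda>0$.

Give each state a bad edge of weight $p$ and a good edge of weight $1-p$. At an avoiding state, the two edges have the same endpoint.

Consider one of the random edge sets in the tree theorem: a spanning tree of a closed class, or a selection on the transient states. It has a fixed number $\ell\le m$ of edges. Let $k$ be its number of bad edges, and $k_0$ the least possible value of $k$.

The weight of an edge set is proportional to $(2^{-\lambda}e^x)^k$. At most $m\binom\ell j$ edge sets have $k=j$, since an edge set is determined by its root, if any, and its labels. Comparing with a single set having $k=k_0$, we get, for $|x|\le U/m$ and $\ell\ge1$,
$$\mathbb P(k=j)\le m\,e^U\,2^{\ell h(j/\ell)-\lambda(j-k_0)}.$$

If $j-k_0>s\ell+\sqrt m$, then $j/\ell>s$. The definition of $s$ then gives $h(j/\ell)\le\lambda s$, so the probability above is at most $me^U2^{-\lambda\sqrt m}$. Thus $k-k_0$ differs by $o(1)$ in $L^1$ from a variable with values in $[0,s\ell+\sqrt m]$.

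Let $Y$ be a $[0,1]$-valued function of the edge set, with mean $y$. We have $\mathbb E\max(Y-y,0)\le y(1-y)$. For large $m$, it follows that
$$|\operatorname{Cov}(Y,k)|\le s\ell\,y(1-y)+\sqrt m.\tag{12}$$
This is trivial when $\ell=0$. When $Y$ does not depend on $x$, the covariance equals $d\,\mathbb EY/dx$.

Write $\varphi=\sum_c\alpha_c\varphi_c$, where $\alpha_c$ is the probability of absorption in the closed class $c$, and $\varphi_c$ is the frequency of experiments in that class. We apply (12) twice.

- For the spanning trees of $c$, take $Y$ to be the indicator that the root experiments. This bounds $\varphi_c'$.
- For the transient selection, take $Y=\varphi_c$, where $c$ is the class to which the initial state is led. This bounds $\sum_c\alpha_c'\varphi_c$.

The transient states and any one closed class contain at most $m$ states together. By concavity, $\sum_c\alpha_c\varphi_c(1-\varphi_c)\le\varphi(1-\varphi)$. Therefore
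$$\Big|\frac{d\varphi}{dx}\Big|\le sm\,\varphi(1-\varphi)+2\sqrt m\qquad\text{for }|x|\le U/m.$$

Take optimal deterministic automata along a sequence of values of $m$ that realizes the lower limit. A subsequence of their rescaled curves $\psi$ converges locally uniformly. The limit satisfies $|\psi_\infty'|\le s\psi_\infty(1-\psi_\infty)$ almost everywhere. So it is identically $0$, identically $1$, or has an $s$-Lipschitz logit.

By (1), $\psi_\infty(z)+1-\psi_\infty(-z)\ge2/(1+e^{sz})$ for $z>0$. Now (2), divided by $H$, and (3) give $\liminf m^2D(m)\ge C_*/s^2$.

#### Upper bound

Von Neumann's procedure [18] reads outcomes in pairs until they differ. It produces a fair bit using three states, for every $p\in(0,1)$. By comparing such bits with a binary expansion, we can toss any coin whose bias is a multiple of $2^{-\ell}$, using $3\ell$ states.

Take levels $1,\dots,n$, with $n$ odd, and start in the middle. Put $k_i=\lfloor i\lambda\rfloor-\lfloor(i-1)\lambda\rfloor$. At level $i$, a bad outcome moves the counter up. A good outcome moves it down with probability $2^{-k_i}$, and otherwise leaves it in place.

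Multiply the probability of the exit at the bottom by $\gamma_0$, and that of the exit at the top by $\gamma_1$. These are dyadic numbers with $O(\log n)$ digits, chosen so that
$$\gamma_0\sim n^{-2},\qquad\gamma_1\sim\gamma_0\,2^{n\lambda-\lfloor n\lambda\rfloor}.$$
This deterministic automaton has at most $n(1+3\lambda)+O(\log n)$ states. We may therefore take $n\sim m/(1+3\lambda)$.

The increments corresponding to (7) are proportional to
$$1,\qquad\gamma_0\,2^{i\lambda-\lfloor i\lambda\rfloor}e^{-ix}\quad(1\le i<n),\qquad(1+o(1))e^{-nx}.$$
The probability of error is thus at most
$$\frac{1+o(1)}{1+e^{n|x|}}+O(1/n)\,e^{-n|x|/2}.$$
The test ends almost surely, so its duration does not affect the long-run regret. Integrating as in (9) gives $D(m)\le(1+o(1))C_*/n^2$, as required. ∎
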